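# What Differentially Private Cloud-Based Optimization Discloses: A Sharp Threshold for Smooth Nondegenerate Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cloud-based algorithm of Hale and Egerstedt uses Laplace or Gaussian noise to make nearby state trajectories hard to distinguish. We determine how far this protection extends to the data that generate a trajectory. We consider smooth convex programs with a nondegenerate solution, power-law parameters, and an observer who knows the constraints. The agent under study has a positive definite Hessian, and its state is observable through the released signals and excited by their noise. When its data are changed, the two laws of the cloud's infinite output record are either equivalent or mutually singular, and an explicit series decides which. For step sizes of order $k^{-c_2}$ and noise of order $k^{c_3}$, with $0\le 2c_3<c_2<1$, a change in any derivative of its objective at the optimum, up to order $1+\lfloor(1-2c_3)/(c_2-2c_3)\rfloor$, is detected with certainty for every $\epsilon$ and $\delta$. If the regularization is $O(k^{c_3-c_2/2})$, no other change is. Thus the Hessian is always disclosed, and growing noise can disclose strictly more. We also construct an estimator which, in the limit, recovers the gradient of a quadratic objective exactly. It then recovers the agent's entire trajectory if the initial state and constraint set are known.

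## I. Introduction

Networks of agents often solve a common optimization problem with the help of a coordinator, as when households schedule their loads under a shared capacity limit. The iterates of such an algorithm describe what each agent does, and its objective describes what it prefers. Both can be sensitive.

Differential privacy [2], in its form for dynamical systems [3], is one way to protect such information. Hale and Egerstedt [1] apply it to a regularized primal-dual method in which a trusted cloud releases noisy values of the constraints and their Jacobian. They show that the method converges and that the cloud's outputs have similar laws for any two input trajectories within distance $B$ in $\ell_1$ or $\ell_2$. They also require that no agent share its objective or constraint set.

An agent's trajectory is not a free input, however. It is determined by the agent's data and the cloud's messages. It is therefore natural to ask whether the guarantee can be strengthened to hide these data, or the trajectory that actually occurs. Convergence can be expected to give away the optimum. Beyond that the answer is unclear, since the agents' motion dies out while the noise does not.

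Several earlier works bear on this question. Objectives are reconstructed from observed iterates in [4], [5], whereas here the iterates of the agent under study are never observed. The impossibility result of [6] treats vanishing message noise and distinguishes problems by their different limits. For other algorithms, [7] combines exact convergence with a finite privacy budget by comparing objectives whose gradients agree near the optimum. Closest to our method is the observation of Lai and Robbins [8] that stochastic approximation moves enough for the slope of its regression function to be estimated. To our knowledge, no earlier work identifies exactly which changes of objective are hidden by persistent noise in the algorithm of [1].

In this paper we give such a characterization, under the smoothness, nondegeneracy, observability and excitation assumptions of Section II and for power-law parameters. The reason for the threshold is as follows. Noise of size $b_k$, applied with step size $\gamma_k$, moves an agent by about $\rho_k=b_k\sqrt{\gamma_k}$. A term of degree $j$ in the agent's gradient then alters its state by about $\rho_k^j$, and this is observed in noise of size $b_k$. The term is disclosed when $\sum_k\rho_k^{2j}/b_k^2$ diverges. For $j=1$ the noise level cancels and the sum is $\sum_k\gamma_k=\infty$. For $j\ge2$, larger noise makes the sum larger.

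These results do not contradict the privacy theorem of [1], which compares adjacent input signals. They show how far its protection can be extended.

Section II states the problem. Section III analyzes the private iterates, and Section IV proves the main results. Section V gives an example and Section VI concludes.

## II. Optimization Problem Formulation

### A. Problem Overview

Agent $i\in\{1,\dots,N\}$ has state $x_i\in X_i\subset\mathbb R^{n_i}$. The agents minimize $f(x)=\sum_if_i(x_i)$ over $X=\prod_iX_i$ subject to $g(x)\le0$, where $g$ has $m$ components and Jacobian $g_x$. Define
$$L(x,\mu)=f(x)+\mu^Tg(x),\qquad G=(L_x,-L_\mu),\qquad \Phi=(g,g_x).$$
Multipliers lie in $\mathbb M=\{\mu\ge0:\|\mu\|_1\le\bar\mu\}$, and we write $z=(x,\mu)$.

**Assumption 1.** Each $f_i$ and $g_j$ is convex and $C^\infty$ on the whole space. Each $X_i$ is compact and convex. △

**Assumption 2.** There is a Kuhn–Tucker pair $z^*=(x^*,\mu^*)$ with $x^*\in\operatorname{int}X$, $\|\mu^*\|_1<\bar\mu$ and $H:=\nabla_x^2L(z^*)\succ0$. The active constraints have positive multipliers, and the matrix $A$ whose rows are their gradients at $x^*$ has full row rank. △

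We study agent 1 and write $x_{-1}$ for the other states. A group of agents can be studied by merging them into one.

**Assumption 3.** We have $\nabla^2f_1\succ0$ everywhere. There is a list $\Psi$ of entries of $\Phi$ such that, on each bounded set and for some $\kappa>0$,
$$\|\Psi(x_1,x_{-1})-\Psi(x_1',x_{-1})\|\ge\kappa\|x_1-x_1'\|.\qquad\triangle$$

If $x_1$ enters some constraint through an additive term $\|x_1\|^2$, we may take $\Psi=2x_1$, a row of $g_{x_1}$. If $x_1$ is a scalar that appears in an affine constraint $g_j$, we may take $\Psi=g_j$.

### B. Communications

Let $w(k)=(w_g(k),w_x(k))$ be i.i.d. in $k$, with independent centered Laplace or Gaussian entries. Their scales are arbitrary positive numbers, except that a constant entry of $\Phi$ may have scale zero. The privacy parameters $\epsilon,\delta,B$ of [1] enter only through these scales. Let
$$\alpha_k=\bar\alpha k^{-c_1},\qquad\gamma_k=\bar\gamma k^{-c_2},\qquad b_k=k^{c_3},\tag{1}$$
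where $\bar\alpha\ge0$, $\bar\gamma>0$, $c_1>0$ and $0\le2c_3<c_2<1$.

**Algorithm 1.** Given $z(1)\in X\times\mathbb M$, at each time $k\ge1$ compute
$$\begin{aligned}
Y(k)&=(\hat g(k),\hat g_x(k))=\Phi(x(k))+b_kw(k),\qquad p_i(k)=\hat g_{x_i}(k)^T\mu(k),\\
x_i(k+1)&=\Pi_{X_i}\big[x_i(k)-\gamma_k\big(\nabla f_i(x_i(k))+p_i(k)+\alpha_kx_i(k)\big)\big],\\
\mu(k+1)&=\Pi_{\mathbb M}\big[\mu(k)+\gamma_k\big(\hat g(k)-\alpha_k\mu(k)\big)\big].\qquad\lozenge
\end{aligned}$$

For $c_3=0$ this is Algorithm 2 of [1], and (1) includes all the power-law schedules proposed there. We write $z^\circ(k)=(x^\circ(k),\mu^\circ(k))$ for the run with $w=0$. Our last assumption ensures that the noise reaches agent 1.

**Assumption 4.** Either (a) $\mu^*\ne0$ and every entry of $g_{x_1}$ receives noise, or (b) the columns of $A$ belonging to agent 1 are linearly independent. △

### C. Disclosure Problem Statement

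The *record* $Y=(Y(k))_{k\ge1}$ consists of the outputs that [1] makes differentially private. We treat $g$, $\mathbb M$, $\mu(1)$, the schedules and the noise law as known to the observer.

**Problem 1.** Two instances satisfy Assumptions 1–4 and differ only in agent 1's data, which are $(f_1,X_1,x_1(1))$ and $(\tilde f_1,\tilde X_1,\tilde x_1(1))$. Decide when the laws $P$ and $\tilde P$ of their records are equivalent, and when they are mutually singular. ◊

Equivalence means that for every $\delta'>0$ the two laws satisfy the $(\epsilon',\delta')$-privacy inequalities for some finite $\epsilon'$. Singular laws can be told apart without error, so those inequalities fail for all $\epsilon'<\infty$ and $\delta'<1$.

The answer will involve
$$\rho_k=b_k\sqrt{\gamma_k},\qquad\nu=\frac{1-2c_3}{c_2-2c_3}>1,\qquad r=\lfloor\nu\rfloor .$$
Comparing exponents gives
$$b_kk^{-1/2}\asymp\rho_k^\nu,\qquad\text{and}\qquad\sum_kb_k^{-2}\rho_k^{2j}<\infty\iff j>\nu.\tag{2}$$

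## III. Behavior of the Private Iterates

In this section we show that the iterates fluctuate around the noise-free run on the scale $\rho_k$, and that these fluctuations test the objective in every direction. Section III-A uses the standard limit-path and linearization methods of stochastic approximation [9].

Define the window $W_l=\{l,\dots,l+T_l-1\}$, where $T_l=\lceil1/\gamma_l\rceil$. Asymptotic statements hold almost surely, and their constants may depend on the sample path. The notation $\widetilde O(a_k)$ means $O(k^\eta a_k)$ for every $\eta>0$. The positive constants $C,\kappa,\eta$ may change from line to line. We use two elementary facts.

**(F1)** If $u_k\ge0$ and $u_{k+1}\le(1-\kappa\gamma_k)u_k+O(\gamma_kk^{-s})$ for large $k$, then $u_k=O(k^{-s})$. This form of Chung's lemma follows by induction because $k\gamma_k\to\infty$.

**(F2)** For each $l$, consider polynomially many finite sums $\sum_kC_kw(k)$. Suppose each linear map $C_k$ is determined by the noise before time $k$, and $\|C_k\|\le a_k$ with $a_k$ deterministic. Then, for every $\eta>0$ and all large $l$, each sum has norm at most $l^\eta(\sum_ka_k^2)^{1/2}$.

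Indeed, the Burkholder and Minkowski inequalities bound all moments of the normalized sums, and the Borel–Cantelli lemma applies. It is enough that the bounds on $C_k$ hold for all large $l$, since $C_k$ can be replaced by zero whenever its bound fails.

### A. Convergence and Fluctuations

**Lemma 1.** Under Assumptions 1 and 2, $z(k)\to z^*$ almost surely, and $z^\circ(k)\to z^*$.

*Proof:* The projection is nonexpansive. Hence, for $\zeta=z^*$ or $\zeta=z(l)$, and uniformly for $l\le k\le l+T_l$,
$$\|z(k)-\zeta\|^2\le\|z(l)-\zeta\|^2-2\sum_{i=l}^{k-1}\gamma_i\langle G(z(i)),z(i)-\zeta\rangle+o(1).\tag{3}$$
Here the regularization contributes $O(\alpha_l)$. By (F2), the terms linear in the noise contribute $\widetilde O(\rho_l)$ and the squared steps contribute $\widetilde O(\rho_l^2)$.

Taking $\zeta=z(l)$ gives $\|z(k)-z(l)\|^2\le C\gamma_l(k-l)+o(1)$. Thus the paths $\tau\mapsto z(l+\lfloor\tau T_l\rfloor)$ on $[0,1]$ are asymptotically equicontinuous. Convexity gives
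$$\langle G(z),z-z^*\rangle\ge L(x,\mu^*)-L(x^*,\mu)\ge0,$$
and the middle expression vanishes only if $x=x^*$ and the inactive multipliers are zero. In particular, $V(k)=\|z(k)-z^*\|^2$ rises by at most $o(1)$ in a window.

Fix $\eta>0$. We claim that, for some $\kappa>0$ and all large $l$, $V(l)\ge\eta$ implies $V(l+T_l)\le V(l)-\kappa$. Otherwise a subsequence of the paths with $V(l)\ge\eta$ converges uniformly to a continuous path on which, by (3), $x(\tau)=x^*$ and the inactive multipliers vanish. Since $x^*$ is interior, the projection onto $X$ does not act on these windows. Summing the primal update and using (F2) gives
$$\int_0^\tau g_x(x^*)^T(\mu(t)-\mu^*)\,dt=0\qquad(0\le\tau\le1).$$
The rank condition on $A$ forces $\mu(\tau)=\mu^*$, contradicting $V(l)\ge\eta$.

Applying the claim to consecutive windows yields $\limsup V(k)\le\eta$. The same proof applies with $w=0$. ∎

Let $v$ consist of $x$ and the active multipliers. Let $F(v)$ be the corresponding part of $G$, with the inactive multipliers set to zero. Then $F(v^*)=0$ and
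$$J:=DF(v^*)=\begin{pmatrix}H&A^T\\-A&0\end{pmatrix}.$$
A unit eigenvector $(u,u')$ of $J$ has an eigenvalue with real part $\bar u^THu$. This is positive, since $u=0$ would force $A^Tu'=0$. Hence $\|I-\gamma J\|\le1-\kappa\gamma$ for small $\gamma$, in a suitable Euclidean norm.

Let $w_{g,\mathrm{act}}$ be the noise on the active constraints, and put $\xi(k)=(w_x(k)^T\mu^*,-w_{g,\mathrm{act}}(k))$. These vectors are i.i.d. with a diagonal covariance $\Gamma$. For large $l$, set $l^-=l-T_l\lceil\log^2l\rceil$ and define
$$U_l(l^-)=0,\qquad U_l(k+1)=(I-\gamma_lJ)U_l(k)-\sqrt{\gamma_l}\,\xi(k).$$

**Lemma 2.** Under Assumptions 1 and 2 the following hold.

(a) For every $s$ we have $v^\circ(k)=\bar v(k)+O(k^{-s})$, where $\bar v(k)-v^*$ is a finite sum of terms $u_ek^{-e}$ with constant vectors $u_e$ and exponents $e\ge c_1$.

(b) $v(k)-v^\circ(k)=\widetilde O(\rho_k)$.

(c) For all large $l$ and all $k\in W_l$, $\ \|(v(k)-v^\circ(k))/\rho_l-U_l(k)\|\le1/\log l$.

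*Proof:* By Lemma 1, the projections eventually do nothing except keep the inactive multipliers nonnegative. Such a multiplier then satisfies
$$\mu_j(k+1)\le\big[\mu_j(k)+\gamma_k(-\kappa+b_kw_{g,j}(k))\big]_+.$$
In the noise-free run it is eventually zero. In the noisy run, (F2) bounds the sum of the last $i\le k/2$ increments before time $k$ by $-\kappa\gamma_ki+k^\eta\gamma_kb_k\sqrt i$. This is at most $k^{2\eta}\rho_k^2/(4\kappa)$, and for $i=\lfloor k/2\rfloor$ and small $\eta$ it tends to $-\infty$. Iterating from time $\lceil k/2\rceil$ therefore gives $\mu_j(k)=\widetilde O(\rho_k^2)$.

(a) Start with $\bar v=v^*$ and consider the residual
$$\gamma_k^{-1}(\bar v(k+1)-\bar v(k))+F(\bar v(k))+\alpha_k\bar v(k).$$
By Taylor's theorem it has an expansion in powers $k^{-e}$, where $e\ge c_1$ lies in the additive semigroup generated by $c_1$, $1-c_2$ and $1$. If its leading term is $uk^{-e}$, subtract $J^{-1}uk^{-e}$ from $\bar v$. This removes that term and creates only terms of higher order. After finitely many corrections the residual is $O(k^{-s})$. The difference $\Delta=v^\circ-\bar v$ then obeys
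$$\Delta(k+1)=(I-\gamma_kJ)\Delta(k)+o(\gamma_k\|\Delta(k)\|)+O(\gamma_kk^{-s}),$$
and (F1) proves (a).

(b) Let $y=v-v^\circ$, and let $\xi'(k)$ be $\xi(k)$ with $\mu(k)$ in place of $\mu^*$. For large $k$,
$$y(k+1)=(I-\gamma_kJ)y(k)+\gamma_kR(k)-\gamma_kb_k\xi'(k),\tag{4}$$
where $\|R(k)\|=O\big((\|y(k)\|+k^{-c_1})\|y(k)\|\big)+\widetilde O(\rho_k^2)$.

Let $y_0$ solve (4) without $R$, starting from zero at a fixed large time. Then $y_0(k)$ is a sum as in (F2), and its squared coefficient bounds add up to $O(\rho_k^2)$ by (F1). Hence $y_0(k)=\widetilde O(\rho_k)$. Since $\|R\|\le o(\|y-y_0\|)+\widetilde O(\rho_k)$, applying (F1) to $\|y-y_0\|$ proves (b).

(c) For $l^-\le k\le l+T_l$, the quantities $\gamma_k/\gamma_l-1$, $b_k/b_l-1$, $\mu(k)-\mu^*$ and $R(k)/\rho_l$ are eventually at most $l^{-\eta_0}$ in norm, for a deterministic $\eta_0>0$. Thus $\Delta=y-\rho_lU_l$ satisfies
$$\Delta(k+1)=(I-\gamma_lJ)\Delta(k)+\widetilde O(\gamma_l\rho_ll^{-\eta_0})+C_kw(k),$$
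where $C_k$ is determined before time $k$ and $\|C_k\|\le C\gamma_lb_ll^{-\eta_0}$. Solve this recursion from $l^-$ to $k\in W_l$. The initial value contributes $O(e^{-\kappa\log^2l})$. The other two terms contribute $\widetilde O(\rho_ll^{-\eta_0})$, by a geometric sum and by (F2), respectively. ∎

### B. Excitation by the Privacy Noise

Fix an integer $q$ with
$$q\cdot\min\{c_1,\ 1-c_2,\ c_2/2-c_3\}\ge2.\tag{5}$$
In particular $q>r$. For a list $u=(u(k))_{k\in W_l}$ in $\mathbb R^{n_1}$, define
$$\lambda_l(u)=\min_{Q,e}\ \frac1{T_l}\sum_{k\in W_l}\Big\|e-\frac1{T_l}\sum_{i=l}^{k-1}Q\Big(\frac{i-l}{T_l},u(i)\Big)\Big\|^2 .$$
Here $e\in\mathbb R^{n_1}$, and $Q:\mathbb R^{1+n_1}\to\mathbb R^{n_1}$ ranges over polynomial maps of degree at most $q$ whose coefficient vector has norm one.

Let $\Lambda_l$ be the minimum of $\lambda_l(u)$ over all lists that stay within $1/\log l$ of the $x_1$-part of $U_l$. It depends only on the noise at times in $[l^-,l+T_l)$.

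**Lemma 3.** Under Assumptions 1, 2 and 4 the following hold.

(a) For each $\eta>0$ there is $\lambda>0$ such that $\mathbb P(\Lambda_l<\lambda)\le\eta$ for all large $l$.

(b) There is $\lambda>0$ such that, almost surely for all large $K$, the interval $[K,2K)$ contains at least $K^{1-c_2}/\log^3K$ disjoint windows with $\Lambda_l\ge\lambda$.

*Proof:* The vectors $U_l(l)$ have bounded second moments and are independent of the later noise. By Donsker's theorem and Gronwall's inequality, any sequence of the paths $U_l(l+\lfloor\tau T_l\rfloor)$ with $l\to\infty$ has a subsequence converging in law, in the uniform norm on $[0,1]$, to a solution of
$$dU=-JU\,d\tau+d\mathcal B.$$
Here $\mathcal B$ is a Brownian motion with covariance $\Gamma$, independent of $U(0)$. Let $u$ be the $x_1$-part of $U$. The Riemann sums defining $\lambda_l$ converge uniformly in $Q$, so along this subsequence $\Lambda_l$ converges in law to
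$$\Lambda=\min_{Q,e}\int_0^1\Big\|e-\int_0^\tau Q(t,u(t))\,dt\Big\|^2d\tau .$$
For (a) it suffices to show that every such limit is almost surely positive.

Take $0\ne a\in\mathbb R^{n_1}$ and pad it with zeros to obtain $\bar a$. Given the path up to time $\tau'<\tau$, the variable $a^Tu(\tau)$ is Gaussian with variance
$$\int_0^{\tau-\tau'}\|\Gamma^{1/2}e^{-tJ^T}\bar a\|^2\,dt.$$
Under Assumption 4(a), the integrand is positive at $t=0$. Under Assumption 4(b), the multiplier part of $e^{-tJ^T}\bar a$ is $-tA\bar a+O(t^2)$, which is nonzero for small $t>0$, and the multiplier block of $\Gamma$ is positive definite. In both cases the variance is positive. Hence the values of $u$ at distinct positive times have a joint density.

Let $M_1,\dots,M_p$ be the monomials in $(\tau,u)$ of degree at most $q$. Since they are linearly independent, $\det[M_i(\tau_j,u_j)]$ is a nonzero polynomial. Fix distinct $\tau_j\in(0,1)$ for which it remains a nonzero polynomial in $u_1,\dots,u_p$. It is then almost surely nonzero at $u_j=u(\tau_j)$. On that event no nonzero $Q$ vanishes on the graph of $u$, so $\Lambda>0$.

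For (b), apply (a) with $\eta=1/2$. The interval $[K,2K)$ contains on the order of $K^{1-c_2}/\log^2K$ windows whose intervals $[l^-,l+T_l)$ are disjoint, and their variables $\Lambda_l$ are independent. By Hoeffding's inequality and the Borel–Cantelli lemma, at least a quarter of them satisfy $\Lambda_l\ge\lambda$ for all large $K$. ∎

The next lemma says that a model which follows agent 1 closely must have nearly the right derivatives.

**Lemma 4.** Under Assumptions 1 and 2, the following holds almost surely for all large $l$, simultaneously for all smooth $\varphi:\mathbb R^{n_1}\to\mathbb R^{n_1}$. Suppose that consecutive points of $(\tilde x(k))_{k\in W_l}$ satisfy
$$\tilde x(k+1)=\tilde x(k)-\gamma_k\big(\varphi(\tilde x(k))+p_1(k)+\alpha_k\tilde x(k)\big).\tag{6}$$
Let $C_\varphi\ge1$ bound the derivatives of $\varphi$ of orders $0$ to $q+1$ on a ball containing these points and the unit ball about $x_1^*$. Put $h=\varphi-\nabla f_1$ and $d=\tilde x-x_1$. Then
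$$\Lambda_l\sum_{j=0}^r\rho_l^{2j}\|D^jh(x_1^\circ(l))\|^2\le CC_\varphi^2\Big(\frac1{T_l}\sum_{k\in W_l}\|d(k)\|^2+l^{-2}\Big).\tag{7}$$

*Proof:* Agent 1's projection eventually does not act, and the message $p_1(k)$ cancels in the difference. Thus
$$d(k+1)-d(k)=-\gamma_kh(x_1(k))+O(C_\varphi\gamma_l\|d(k)\|).$$
Summing and applying the Cauchy–Schwarz inequality gives
$$\frac1{T_l}\sum_{k\in W_l}\Big\|d(l)-\sum_{i=l}^{k-1}\gamma_ih(x_1(i))\Big\|^2\le\frac{CC_\varphi^2}{T_l}\sum_{k\in W_l}\|d(k)\|^2.\tag{8}$$

Let $\bar x_1$ be the $x_1$-part of the expansion in Lemma 2(a) with $s=1$, and define
$$E(t,y)=T_l\gamma_l(1+t)^{-c_2}\,h\big(\bar x_1(l(1+t))+y\big).$$
Near $(0,0)$ its derivatives up to order $q+1$ are $O(C_\varphi)$, uniformly in $l$. For $i\in W_l$ put $t_i=(i-l)/l$ and $y_i=x_1(i)-x_1^\circ(i)$. Then
$$T_l\gamma_ih(x_1(i))=E(t_i,y_i)+O(C_\varphi/l).$$
We have $t_i=O(l^{c_2-1})$ and $y_i=\widetilde O(\rho_l)$. By (5), replacing $E$ with its Taylor polynomial $E_q$ of degree $q$ adds another error of $O(C_\varphi/l)$.

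Set $Q(\tau,u)=E_q(\tau T_l/l,\rho_lu)$. By Lemma 2(c) and the definition of $\Lambda_l$, the left side of (8) is at least $\frac12\Lambda_l\|Q\|^2-O(C_\varphi^2l^{-2})$. The part of $Q(0,u)$ of degree $j$ is $T_l\gamma_l\rho_l^jD^jh(\bar x_1(l))[u^{\otimes j}]/j!$. Since $\bar x_1(l)=x_1^\circ(l)+O(1/l)$, and since $\Lambda_l\le1$ (take $Q$ constant in its definition), (7) follows. ∎

## IV. Disclosure in Private Optimization

### A. Main Disclosure Result

We use the Kabanov–Liptser–Shiryaev extension of Kakutani's theorem.

**Lemma 5** ([10, Chapter VII, §6]). Let $P,\tilde P$ be laws of a sequence whose terms have positive conditional densities $\pi_k,\tilde\pi_k$ given the past. Put $\mathcal H=\sum_k\big(1-\int\sqrt{\pi_k\tilde\pi_k}\big)$. Then $P\ll\tilde P$ if and only if $\mathcal H<\infty$ $P$-almost surely, and $P\perp\tilde P$ if and only if $\mathcal H=\infty$ $P$-almost surely. ∎

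We now solve Problem 1.

**Theorem 1.** Run Algorithm 1 with schedules (1) on two instances that satisfy Assumptions 1–4 and differ only in agent 1's data. Let $x^\circ$ be the noise-free run of the first instance, and define
$$S_k=\frac1{b_k^2}\sum_{j=0}^r\rho_k^{2j}\big\|D^{j+1}(\tilde f_1-f_1)(x_1^\circ(k))\big\|^2 .$$
If $\sum_kS_k<\infty$, then $P$ and $\tilde P$ are equivalent. Otherwise they are mutually singular.

*Proof:* Put $h=\nabla\tilde f_1-\nabla f_1$. The sequences $\mu$, $p_1$ and $x_{-1}$ are the same functions of the record in both instances.

*Step 1: different optima.* Suppose $h(x_1^*)\ne0$. The term $j=0$ makes $\sum S_k$ diverge, and stationarity shows that $\tilde z^*\ne z^*$. If the multipliers or the components $x_{-1}$ of these points differ, Lemma 1 gives singularity. Otherwise $\Phi(\tilde x^*)\ne\Phi(x^*)$ by Assumption 3. Since $\sum b_k^2/k^2<\infty$, Kolmogorov's strong law shows that the averages of $Y(k)$ converge to these different values under the two laws. They are again singular.

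*Step 2: reduction to a tracking error.* From now on let $h(x_1^*)=0$. Then $z^*$ is a Kuhn–Tucker pair of the second problem with its set constraints removed. That problem has the unique solution $\tilde x^*$ by Assumptions 1 and 2. Hence $x^*=\tilde x^*$, and $x_1^*\in\operatorname{int}\tilde X_1$.

Work under $P$. Let $\tilde x_1(k)$ be the state obtained by feeding the actual messages $p_1(k)$ to an agent with the second set of data, and put $d=\tilde x_1-x_1$. Omit the noiseless entries of $Y$, which are constant. The two conditional laws of $Y(k)$ are then translates of the noise law, centered at $\Phi(x(k))$ and $\Phi(\tilde x_1(k),x_{-1}(k))$.

For a shift $u$ measured in units of the noise scale, the integral in Lemma 5 equals $e^{-u^2/8}$ for a Gaussian entry and $(1+|u|/2)e^{-|u|/2}$ for a Laplace entry. It is multiplicative over entries. All shifts are bounded, so Assumption 3 and the smoothness of $\Phi$ give
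$$\mathcal H\asymp\sum_kb_k^{-2}\|d(k)\|^2.\tag{9}$$

For large $k$, the true update is unprojected and lands in $\tilde X_1$. Nonexpansiveness of $\Pi_{\tilde X_1}$ and strong convexity of $\tilde f_1$ on $\tilde X_1$ therefore yield
$$\|d(k+1)\|\le(1-\kappa\gamma_k)\|d(k)\|+\gamma_k\|h(x_1(k))\|.\tag{10}$$
In particular $d(k)\to0$, and $\tilde x_1$ eventually satisfies (6) with $\varphi=\nabla\tilde f_1$.

By Lemma 2(a), each $D^jh(x_1^\circ(k))$ is a finite sum of powers of $k$ up to an error $O(k^{-2})$. Hence either $S_k=O(k^{-1-\eta})$ for some $\eta>0$, or $S_k\ge\kappa/k$ for all large $k$.

*Step 3: the convergent case.* Taylor's theorem at $x_1^\circ(k)$, Lemma 2(b) and $r+1>\nu$ give
$$\|h(x_1(k))\|^2=\widetilde O\big(b_k^2S_k+\rho_k^{2r+2}\big)=O(b_k^2k^{-1-\eta})$$
for some $\eta>0$. By (10) and (F1), $\|d(k)\|^2$ obeys the same bound. Thus (9) is finite and $P\ll\tilde P$.

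*Step 4: the divergent case.* Partition the large times into consecutive windows $W_{l_i}$. Multiply (7) by $T_l/b_l^2$ and sum over these windows. Since $S_l\ge\kappa/l$, finiteness of (9) implies finiteness of
$$\Sigma=\sum_i\frac{T_{l_i}}{l_i}\Lambda_{l_i}.$$
We show that $\Sigma=\infty$ almost surely, by the argument known as Jeulin's lemma. Suppose an event $\mathcal E=\{\Sigma\le C\}$, with $C$ deterministic, has probability $2\eta>0$. Lemma 3(a) gives $\mathbb E[\Lambda_l1_{\mathcal E}]\ge\lambda\eta$ for all large $l$. Because $\sum_iT_{l_i}/l_i=\infty$, we obtain $\mathbb E[\Sigma1_{\mathcal E}]=\infty$, a contradiction. Thus (9) is almost surely infinite and $P\perp\tilde P$.

We have shown that either $P\ll\tilde P$ or $P\perp\tilde P$, and the same holds with the instances exchanged. In the convergent case the laws are not singular, so $\tilde P\ll P$ as well. ∎

### B. Reconstruction Estimates

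Theorem 1 compares two given instances. We next construct an observer who knows nothing about agent 1's data. It uses output-error least squares [11], feeding the intercepted messages to candidate agents and keeping the best fit.

Choose $R_K\to\infty$ with $R_K\le\log K$, so slowly that for large $K$ the map $\Psi$ is bi-Lipschitz in $x_1$ on $\{\|x\|\le2R_K\}$ with both constants at most $\log K$. This choice depends only on $\Psi$. Let $\hat\Psi(k)$ denote the entries of $Y(k)$ corresponding to $\Psi$.

**Algorithm 2.** Given the observations for $K\le k<2K$:

1. List all polynomial maps $\varphi:\mathbb R^{n_1}\to\mathbb R^{n_1}$ of degree at most $q$ and all starting points $\tilde x(K)$ whose coefficients and coordinates are multiples of $K^{-2}$ in $[-R_K,R_K]$.
2. Run (6) for each pair, and discard the pair if $\|\tilde x(k)\|>R_K$ for some $K\le k<2K$.
3. Select a remaining pair that minimizes $\sum_k\|\hat\Psi(k)-\Psi(\tilde x(k),x_{-1}(k))\|^2$. Return its map $\varphi_K$, its path $\tilde x$, and the average $\hat x_K$ of that path. Return zero if no pair remains. ◊

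The states $x_{-1}$ are needed only if $\Psi$ depends on them, in which case the other agents can run the algorithm together. If $\Psi$ is a part of $g_{x_1}$ that depends only on $x_1$, the signals $\hat g_{x_1}(k)$ and $\mu(k)$ suffice.

**Theorem 2.** Under Assumptions 1–4 and (1), the output of Algorithm 2 almost surely satisfies
$$\Big(\frac1K\sum_{k=K}^{2K-1}\|\tilde x(k)-x_1(k)\|^2\Big)^{1/2}=\widetilde O(\rho_K^\nu),\qquad\hat x_K-x_1^*=\widetilde O(\rho_K+K^{-c_1}).$$
For every integer $0\le j<\nu$, it also satisfies
$$D^j\varphi_K(\hat x_K)-D^{j+1}f_1(x_1^*)=\widetilde O\big(\rho_K^{\nu-j}+\rho_K+K^{-c_1}\big).$$

*Proof:* We first exhibit a good candidate. Round to the grid both $x_1(K)$ and the degree-$q$ Taylor polynomial of $\nabla f_1$ at $x_1^*$. By Lemma 2 and (5), this polynomial differs from $\nabla f_1$ by $O(K^{-2})$ along the true path. Its Jacobian has a uniformly positive definite symmetric part on a fixed ball about $x_1^*$. Induction as in (10) shows that its path stays within $O(K^{-2})$ of the true one. In particular it is not discarded.

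For any candidate, put $\Delta_k=\Psi(\tilde x(k),x_{-1}(k))-\Psi(x(k))$ until its path leaves the ball of radius $R_K$, and put $\Delta_k=0$ from then on. This vector is determined before time $k$, and $\|\Delta_k\|\le2\log^2K$ for large $K$. Define
$$a=\sum_k\|\Delta_k\|^2,\qquad M=\sum_k\langle\Delta_k,\hat\Psi(k)-\Psi(x(k))\rangle.$$
Up to a common constant, the cost of a remaining candidate is $a-2M$.

Both noise laws satisfy $\mathbb Ee^{\langle u,w\rangle}\le e^{C\|u\|^2}$ for small $u$. With $\theta=(b_K^2\log^3K)^{-1}$, successive conditioning gives $\mathbb E\exp(\pm\theta M-C\theta^2b_K^2a)\le1$. Hence, for large $K$,
$$|M|\le a/4+b_K^2\log^5K$$
except with probability $2e^{-\log^2K}$. There are polynomially many candidates, so almost surely this holds for all of them once $K$ is large.

Comparing the selected candidate with the good one gives $a=\widetilde O(b_K^2)$. By the choice of $R_K$,
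$$\sum_{k=K}^{2K-1}\|\tilde x(k)-x_1(k)\|^2=\widetilde O(b_K^2).$$
Together with (2) and Lemma 2, this proves the first two bounds.

Among the windows supplied by Lemma 3(b), one therefore has mean squared tracking error $\widetilde O(b_K^2/K)=\widetilde O(\rho_K^{2\nu})$. Apply Lemma 4 on this window. Since $C_{\varphi_K}$ is bounded by a power of $\log K$,
$$\|D^j(\varphi_K-\nabla f_1)(x_1^\circ(l))\|=\widetilde O(\rho_K^{\nu-j}).$$
The points $x_1^\circ(l)$, $\hat x_K$ and $x_1^*$ lie within $\widetilde O(\rho_K+K^{-c_1})$ of one another, which proves the last bound. ∎

**Corollary 1.** Assume the hypotheses of Theorem 2, and let $s=\lceil\nu\rceil\ge2$. From the infinite sequence of observations, the observer almost surely recovers $x_1^*$ and $D^jf_1(x_1^*)$ for $1\le j\le s$. Moreover:

(a) It reconstructs $x_1(k)$ with error $\widetilde O((\rho_k+k^{-c_1})^s)$.

(b) If $f_1$ is a polynomial of degree at most $s$, this error is $O(\exp(-\kappa k^{1-c_2}))$.

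(c) If in addition $X_1$ and $x_1(1)$ are known, it recovers $x_1(k)$ exactly for every $k\ge1$.

*Proof:* Letting $K\to\infty$ in Theorem 2 gives the Taylor polynomial of $f_1$ of degree $s$ at $x_1^*$, up to an additive constant. Run agent 1's update with this polynomial and the observed messages, projecting onto a ball about $x_1^*$ on which the polynomial is strongly convex. Then (10) holds with $h(x)=O(\|x-x_1^*\|^s)$, and Lemma 2 and (F1) give (a). In (b) we have $h=0$, and iterating (10) gives the bound. In (c) the observer knows every quantity in agent 1's update and repeats it. ∎

### C. The Trade-off Between Noise and Disclosure

The noise scales do not appear in $S_k$. Changing $\epsilon$, $\delta$ or $B$ therefore has no effect on which instances can be distinguished with certainty. The exponents do have an effect.

**Corollary 2.** In the setting of Theorem 1, consider the condition
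$$D^j\tilde f_1(x_1^*)=D^jf_1(x_1^*)\qquad\text{for }1\le j\le1+\Big\lfloor\frac{1-2c_3}{c_2-2c_3}\Big\rfloor.\tag{11}$$
If (11) fails, the laws are mutually singular. If (11) holds and $c_1\ge c_2/2-c_3$, they are equivalent, even when the initial states and constraint sets differ.

*Proof:* If derivatives of order $j+1\le r+1$ differ, then $S_k\ge\kappa b_k^{-2}\rho_k^{2j}$ for large $k$, and this is not summable by (2). Conversely, the bound on $c_1$ and Lemma 2(a) give $x_1^\circ(k)-x_1^*=O(\rho_k)$. Under (11), Taylor's theorem then gives $S_k=O(b_k^{-2}\rho_k^{2r+2})$, which is summable. ∎

Condition (11) always includes the Hessian. Its highest order is nondecreasing in $c_3$ and tends to infinity as $c_3\uparrow c_2/2$, while the algorithm continues to converge by Lemma 1.

This happens even though larger noise preserves the guarantee of [1]. A Gaussian or Laplace variable of larger scale is the sum of one of smaller scale and an independent variable. For a fixed input signal, the noisier mechanism is thus a post-processing of the original one. In closed loop the extra noise also moves the agent, and the response carries information about its objective.

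## V. Example Problem

Take the first three agents and the first constraint of the example in [1]. The states lie in $[-10,10]^2$, the objectives are
$$x_{1,1}+x_{1,2},\qquad\|x_2\|^2,\qquad\|x_3-(-7,7)^T\|^2,$$
and the constraint is $\|x\|^2\le10$. The constraint is active with $\mu^*>0$, the solution is interior to the boxes, and $H\succeq2\mu^*I$. Take any $\bar\mu>\mu^*$ and add noise to every entry. Assumptions 1–4 then hold with the third agent as the one under study and $\Psi=2x_3$.

Use the exponents $c_1=0.3$ and $c_2=0.52$ chosen in [1]. Corollary 2 gives the following thresholds for both mechanisms and all privacy parameters.

| Noise growth $c_3$ | $\nu$ | Highest derivative disclosed |
|---|---|---|
| $0$, as in [1] | $1.92\ldots$ | 2 |
| $0.10$ | $2.5$ | 3 |
| $0.15$ | $3.18\ldots$ | 4 |
| $0.21$ | $5.8$ | 6 |

For instance, adding $\|x_3-x_3^*\|^4$ to the third objective gives an equivalent law under the noise of [1]. When that noise is multiplied by $k^{0.15}$, the same change is detected with certainty.

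For $c_3=0$, Theorem 2 estimates the third agent's Hessian from $\hat g_{x_3}$ and $\mu$ with error $\widetilde O(K^{-0.24})$. By Corollary 1, an observer who also knows the box and the zero initial state used in [1] recovers every state of that agent from the infinite record.

## VI. Conclusion

For power-law schedules and under Assumptions 1–4, we determined exactly which changes in an agent's data can be detected with certainty from the outputs of the algorithm of [1]. No such schedule and no privacy level hides the Hessian at the optimum, and growing noise can expose derivatives of arbitrarily high order.

The results are asymptotic, and equivalence of laws does not supply a numerical privacy budget. When $\nu$ is an integer, the highest derivative in (11) is covered by the singularity result but not by our estimator. Degenerate solutions and schedules other than power laws are not treated.
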